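\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Constant Payoff Property\\ in Zero-Sum Stochastic Games with a Finite Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ragel and Ziliotto proved that a zero-sum stochastic game with finitely many states and actions has Markov strategies that are asymptotically optimal in the $n$-stage game and under which, for every $t\in(0,1)$, the expected average payoff of the first $\lceil tn\rceil$ stages tends to the limit value. We give a short proof that does not use the corresponding theorem for discounted games. It combines the Puiseux expansions of Bewley and Kohlberg with one identity, obtained by differentiating Shapley's equation. The proof also gives an error bound, and shows that the discount factor on which these strategies are based may be updated on blocks of any length $o(n)$, in particular at every stage.
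\end{abstract}

\section*{Introduction}

In a zero-sum stochastic game \cite{SH53}, two opponents repeatedly choose actions that determine both a stage payoff and the law of the next state. Throughout this paper, the sets of states and actions are finite. The stage payoffs can be averaged over $n$ stages, which defines a value $v_n$, or discounted with a factor $\lambda$, which defines a value $v_\lambda$. Bewley and Kohlberg \cite{BK76} expanded $v_\lambda$ in fractional powers of $\lambda$, and proved that $v_n$ and $v_\lambda$ have a common limit $v^*$ as $n\to\infty$ and $\lambda\to0$.

The \emph{constant payoff property} describes how this value is earned over time: every positive fraction of a long game should yield an expected average payoff close to $v^*$. Sorin, Venel and Vigeral \cite{SVV10} obtained it for one player when the values converge uniformly, and conjectured that with two players it holds for some pair of nearly optimal strategies. For finite games, the strategies of Mertens and Neyman \cite{MN81} provide such a pair, but they depend on the whole history. The case of absorbing games was treated in \cite{SV20,OB20}, and that of discounted games by Catoni, Oliu-Barton and Ziliotto \cite{COZ21}.

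Ragel and Ziliotto \cite{RZ25} then settled the $n$-stage case with Markov strategies. Their \emph{adapted profiles} cut the game into blocks of length $a_n=o(n)$, and play on each block optimal strategies of a discounted game. Their proof applies the theorem of \cite{COZ21} on each block, after making its convergence uniform in time. The blocks must then be long enough for the errors to have a small sum, so the result is obtained for a specially chosen sequence $(a_n)$.

We give a direct proof, valid for every adapted profile. Let $v'_\lambda$ be the derivative of $v_\lambda$ in $\lambda$, and let
\[
h_\lambda:=v_\lambda-\lambda v'_\lambda .
\]
Like $v_\lambda$, this vector tends to $v^*$ and has bounded variation near $0$. Differentiating Shapley's equation shows that one stage of optimal stationary play in the $\lambda$-discounted game changes the expectation of $h_\lambda$ by only $o(\lambda)$. These changes can be summed stage by stage, so the blocks need no separate analysis. We use no result of \cite{COZ21} or \cite{RZ25}.

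Several ideas come from earlier work. The telescoping sum that gives asymptotic optimality is a form of the argument in \cite{N03,Z18,RZ25}. Reducing the constant payoff property to the invariance of the expectation of $v^*$ is the approach of \cite{COZ21,RZ25}. The differentiation of the value of a matrix game goes back to Mills \cite{M56}. The closest antecedent is \cite[Section 3.3]{OBZ18}, the preprint version of \cite{COZ21}. There $v'_\lambda$ is expressed through discounted occupation measures, and the formula is combined, in the limit $\lambda\to0$, with the Freidlin--Wentzell cycle decomposition of the state process. Our identity is a one-stage form of such a formula. What we add is its use before passing to the limit, with $h_\lambda$ as a test function. This removes the asymptotic study of Markov chains, and allows $\lambda$ to vary during the game.

Section~\ref{sec:model} contains the model and the statements. Section~\ref{sec:opt} proves asymptotic optimality. Section~\ref{sec:id} establishes the identity, from which Section~\ref{sec:cp} deduces the constant payoff property. Section~\ref{sec:persp} discusses other evaluations of the payoffs.

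\section{Model and Main Results}\label{sec:model}

\subsection{Stochastic Games}

\paragraph{Model}
The game is given by finite sets $\Omega$, $I$, $J$ of states and actions, a payoff function $g:\Omega\times I\times J\to\R$ and a transition function $q:\Omega\times I\times J\to\Delta(\Omega)$, where $\Delta(\cdot)$ denotes the set of probability distributions. At stage $m\ge1$, knowing the state $\omega_m$ and all past states and actions, the players independently choose $i_m\in I$ and $j_m\in J$. Player 2 pays $g_m:=g(\omega_m,i_m,j_m)$ to Player 1, and $\omega_{m+1}$ is drawn from $q(\cdot\,|\,\omega_m,i_m,j_m)$. We rescale the payoffs so that $|g|\le1$, and write $\|\cdot\|$ for the supremum norm on $\R^\Omega$.

\paragraph{Strategies}
A strategy assigns a mixed action to each history. It is \emph{Markov} if it depends only on the stage and the current state, and \emph{stationary} if it depends only on the current state. We write $\E^\omega_{\sigma,\rho}$ for the expectation when $\omega_1=\omega$ and the players use $\sigma$ and $\rho$. A stationary pair $(x,y)$ has the transition operator
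\[
P_{x,y}f(\omega):=\sum_{i,j,\omega'}x(i|\omega)\,y(j|\omega)\,q(\omega'|\omega,i,j)\,f(\omega'),\qquad f\in\R^\Omega .
\]

\paragraph{$n$-stage game and $\lambda$-discounted game}
The games $\Gamma_n$ and $\Gamma_\lambda$, for $n\ge1$ and $\lambda\in(0,1]$, have the payoffs
\[
\E^\omega_{\sigma,\rho}\Big[\frac1n\sum_{m=1}^n g_m\Big]
\qquad\text{and}\qquad
\E^\omega_{\sigma,\rho}\Big[\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m\Big],
\]
and the values $v_n(\omega)$ and $v_\lambda(\omega)$. The \emph{limit value} is $v^*:=\lim_{\lambda\to0}v_\lambda$. A strategy is \emph{$\varepsilon$-optimal} if it guarantees the value up to $\varepsilon$ from every initial state, and \emph{optimal} if this holds with $\varepsilon=0$.

\subsection{Adapted Profiles and Main Results}

The definitions below are those of \cite{RZ25}. A \emph{discounted optimal profile} is a family $(x_\lambda,y_\lambda)_{\lambda\in(0,1]}$ in which $x_\lambda$ and $y_\lambda$ are optimal stationary strategies of $\Gamma_\lambda$.

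\begin{definition}
Take a discounted optimal profile and positive integers $a_n$ with $a_n/n\to0$. In the associated \emph{adapted profile} $(\sigma_n,\rho_n)_n$, the strategies $\sigma_n$ and $\rho_n$ play $x_{\lambda^n_m}$ and $y_{\lambda^n_m}$ at stage $m\le n$, where
\[
\lambda^n_m:=\frac{1}{n-a_n\lfloor (m-1)/a_n\rfloor}.
\]
\end{definition}

Thus $1/\lambda_m^n$ is the number of stages that remained when the current block began.

\begin{definition}
A family $(\sigma_n,\rho_n)_n$ is \emph{asymptotically optimal} if both strategies are $\varepsilon_n$-optimal in $\Gamma_n$ for some sequence $\varepsilon_n\to0$. It has the \emph{constant payoff property} if
\[
\lim_{n\to\infty}\E^\omega_{\sigma_n,\rho_n}\Big[\frac1{tn}\sum_{m=1}^{\lceil tn\rceil}g_m\Big]=v^*(\omega)
\qquad\text{for all }t\in(0,1),\ \omega\in\Omega.
\]
\end{definition}

\begin{theorem}\label{th:opt}
In a finite stochastic game, all adapted profiles are asymptotically optimal.
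\end{theorem}

\begin{theorem}\label{th:cp}
In a finite stochastic game, all adapted profiles have the constant payoff property. More precisely, there are positive constants $K$, $\alpha$ and $R_0$, depending only on the game, such that for every adapted profile, every $\omega$ and all integers $n,M$ with $1\le M\le n-R_0$,
\begin{equation}\label{eq:rate}
\Big|\,\E^\omega_{\sigma_n,\rho_n}\Big[\frac1n\sum_{m=1}^{M}g_m\Big]-\frac Mn\,v^*(\omega)\Big|
\le K\Big(\frac{a_n}{n-M}+\frac1{(n-M)^{\alpha}}\Big).
\end{equation}
\end{theorem}

Theorem~\ref{th:opt} is proved in \cite{RZ25}, as is the existence of an adapted profile with the constant payoff property. Adapted profiles exist and are Markov, so the two theorems give the main result of that paper.

\begin{theorem}[Ragel and Ziliotto]\label{th:main}
Every finite stochastic game has an asymptotically optimal family of pairs of Markov strategies with the constant payoff property.
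\end{theorem}

\subsection{Two Classical Results}

We use the following two facts about stochastic games.

\paragraph{(A) Shapley's equation \cite{SH53}}
The vector $v_\lambda$ is the unique element of $\R^\Omega$ such that, for each $\omega$, the matrix game
\[
G^\omega_\lambda(i,j):=\lambda g(\omega,i,j)+(1-\lambda)\sum_{\omega'}q(\omega'|\omega,i,j)\,v_\lambda(\omega')
\]
has value $v_\lambda(\omega)$. A stationary strategy is optimal in $\Gamma_\lambda$ if and only if, in each state $\omega$, it plays an optimal mixed action of $G^\omega_\lambda$.

\paragraph{(B) Puiseux expansions \cite{BK76}}
There are an integer $N\ge1$ and a discounted optimal profile such that, for small $\lambda>0$, the coordinates of $v_\lambda$, $x_\lambda$ and $y_\lambda$ are convergent power series in $\lambda^{1/N}$.

\medskip
Set $\alpha:=1/N$, and fix $\lambda_*\in(0,1)$ such that these expansions hold on an open interval containing $(0,\lambda_*]$. If $v_\lambda=\sum_{k\ge0}u_k\lambda^{k\alpha}$, then
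\[
h_\lambda=v_\lambda-\lambda v'_\lambda=\sum_{k\ge0}(1-k\alpha)\,u_k\lambda^{k\alpha}.
\]
Both series have the constant term $u_0=v^*$. A power series is Lipschitz on compact subsets of its open interval of convergence. Hence there is $C\ge1$ such that, for $f\in\{v,h\}$ and $\lambda,\mu\in(0,\lambda_*]$,
\begin{equation}\label{eq:lip}
\|f_\lambda-f_\mu\|\le C|\lambda^\alpha-\mu^\alpha|
\qquad\text{and}\qquad
\|f_\lambda-v^*\|\le C\lambda^\alpha .
\end{equation}

\subsection{Proof Outline}

Summing Shapley's equation over the first $M$ stages gives
\[
\E\Big[\sum_{m=1}^M g_m+(n-M)\,v^*(\omega_{M+1})\Big]\approx n\,v^*(\omega_1),
\]
with a one-sided inequality if one player deviates. For $M$ close to $n$, this is Theorem~\ref{th:opt}. For Theorem~\ref{th:cp}, it remains to see that $\E[v^*(\omega_{M+1})]\approx v^*(\omega_1)$. Shapley's equation bounds the drift of $v_\lambda$ by $O(\lambda)$ per stage, which is too large over a number of stages of order $1/\lambda$. Its derivative bounds the drift of $h_\lambda$ by $O(\lambda^{1+\alpha})$, which is small enough.

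\section{Proof of Theorem~\ref{th:opt}}\label{sec:opt}

Fix an adapted profile and integers $n$ and $M\ge1$ such that $R:=n-M\ge1/\lambda_*$. Write $\lambda_m:=\lambda^n_m$ and $r_m:=n-m+1$. The number $1/\lambda_m-r_m$ is the remainder of $m-1$ modulo $a_n$, so
\begin{equation}\label{eq:lam}
\lambda_1\le\dots\le\lambda_M\le\frac1R\le\lambda_*
\qquad\text{and}\qquad
0\le1-r_m\lambda_m\le\frac{a_n}R\quad(1\le m\le M).
\end{equation}
The following summation by parts serves for both theorems.

\begin{lemma}\label{lem:tel}
Let $f\in\{v,h\}$ and $c_1,\dots,c_{M+1}\in[0,1]$. Along every play,
\[
\sum_{m=1}^M\big(c_mf_{\lambda_m}(\omega_m)-c_{m+1}f_{\lambda_m}(\omega_{m+1})\big)
=c_1v^*(\omega_1)-c_{M+1}v^*(\omega_{M+1})+e,
\qquad\text{with }|e|\le2CR^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Grouping the terms that involve the same $\omega_m$, we find
\[
e=c_1(f_{\lambda_1}-v^*)(\omega_1)+\sum_{m=2}^Mc_m(f_{\lambda_m}-f_{\lambda_{m-1}})(\omega_m)+c_{M+1}(v^*-f_{\lambda_M})(\omega_{M+1}).
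\]
By \eqref{eq:lip} and \eqref{eq:lam}, $|e|\le C\lambda_1^\alpha+C(\lambda_M^\alpha-\lambda_1^\alpha)+C\lambda_M^\alpha\le2CR^{-\alpha}$.
\end{proof}

\begin{proposition}\label{pr:guar}
Let
\[
Z:=\frac1n\sum_{m=1}^Mg_m+\frac Rn\,v^*(\omega_{M+1})
\qquad\text{and}\qquad
\eta:=\frac{2a_n}R+2CR^{-\alpha}.
\]
For every $\omega$ and all strategies $\sigma$ and $\rho$,
\[
\E^\omega_{\sigma_n,\rho}[Z]\ge v^*(\omega)-\eta
\qquad\text{and}\qquad
\E^\omega_{\sigma,\rho_n}[Z]\le v^*(\omega)+\eta .
\]
\end{proposition}

\begin{proof}
By symmetry, it suffices to treat $\E:=\E^\omega_{\sigma_n,\rho}$. At stage $m\le M$, Player 1 plays optimally in the matrix game $G^{\omega_m}_{\lambda_m}$, so (A) gives
\[
\E[v_{\lambda_m}(\omega_m)]\le\E\big[\lambda_mg_m+(1-\lambda_m)v_{\lambda_m}(\omega_{m+1})\big].
\]
Multiply by $r_m$, and use $r_{m+1}=r_m-1$ and \eqref{eq:lam}:
\begin{align*}
\E\big[r_mv_{\lambda_m}(\omega_m)-r_{m+1}v_{\lambda_m}(\omega_{m+1})\big]
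&\le\E[g_m]+(1-r_m\lambda_m)\,\E\big[v_{\lambda_m}(\omega_{m+1})-g_m\big]\\
&\le\E[g_m]+2a_n/R .
\end{align*}
Divide by $n$, sum over $m\le M$, and apply Lemma~\ref{lem:tel} with $f=v$ and $c_m=r_m/n$. Since $c_1=1$ and $c_{M+1}=R/n$, the result is $v^*(\omega)\le\E[Z]+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Take $R=\lceil\sqrt{na_n}\,\rceil$, which is admissible for large $n$. Then $R\to\infty$, $a_n/R\to0$ and $R/n\to0$, so $\delta_n:=\eta+2R/n$ tends to $0$. The average $\frac1n\sum_{m=1}^ng_m$ differs from $Z$ by at most $2R/n$. Hence, in $\Gamma_n$, the strategy $\sigma_n$ guarantees at least $v^*-\delta_n$, and $\rho_n$ concedes at most $v^*+\delta_n$. It follows that $\|v_n-v^*\|\le\delta_n$ and that both strategies are $2\delta_n$-optimal.
\end{proof}

\section{Preliminary Results for the Proof of Theorem~\ref{th:cp}}\label{sec:id}

\subsection{The Derivative of Shapley's Equation}

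\begin{lemma}\label{lem:id}
Let $\lambda\in(0,\lambda_*]$. For $\mu$ near $\lambda$, let $(x_\mu,y_\mu)$ be optimal stationary strategies of $\Gamma_\mu$, and assume that $\mu\mapsto(x_\mu,y_\mu)$ is continuous at $\lambda$. Then $P:=P_{x_\lambda,y_\lambda}$ satisfies
\begin{equation}\label{eq:id}
h_\lambda=P\big(\lambda v_\lambda+(1-\lambda)h_\lambda\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\omega$, and write $x_\mu,y_\mu$ for the mixed actions played in $\omega$. By (A), they are optimal in the matrix game
\[
B_\mu(i,j):=\frac{G^\omega_\mu(i,j)}{\mu}=g(\omega,i,j)+\sum_{\omega'}q(\omega'|\omega,i,j)\Big(\frac{v_\mu}\mu-v_\mu\Big)(\omega'),
\]
whose value is $b_\mu:=v_\mu(\omega)/\mu$. Therefore $x_\lambda B_\mu y_\mu\le b_\mu\le x_\mu B_\mu y_\lambda$ and $x_\mu B_\lambda y_\lambda\le b_\lambda\le x_\lambda B_\lambda y_\mu$. Subtracting,
\[
x_\lambda(B_\mu-B_\lambda)y_\mu\le b_\mu-b_\lambda\le x_\mu(B_\mu-B_\lambda)y_\lambda .
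\]
Divide by $\mu-\lambda$ and let $\mu\downarrow\lambda$, to get $b'_\lambda=x_\lambda B'_\lambda y_\lambda$. The term $g$ has disappeared, and since $\omega$ is arbitrary,
\[
\Big(\frac{v_\lambda}\lambda\Big)'=P\Big[\Big(\frac{v_\lambda}\lambda\Big)'-v'_\lambda\Big].
\]
Multiplying by $-\lambda^2$ gives $h_\lambda=P(h_\lambda+\lambda^2v'_\lambda)$. This is \eqref{eq:id}, because $\lambda v'_\lambda=v_\lambda-h_\lambda$.
\end{proof}

\subsection{Arbitrary Optimal Strategies}

The profile given by (B) is continuous, so it satisfies \eqref{eq:id} on $(0,\lambda_*]$. This is enough for Theorem~\ref{th:main}, and for the existence of an adapted profile with the constant payoff property. The next lemma is needed only to cover all discounted optimal profiles.

\begin{lemma}\label{lem:all}
If $\lambda_*$ is small enough, then \eqref{eq:id} holds with $P=P_{x,y}$ for every $\lambda\in(0,\lambda_*]$ and every pair $(x,y)$ of optimal stationary strategies of $\Gamma_\lambda$.
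\end{lemma}

\begin{proof}
We use three standard facts \cite[Chapters 2, 3 and 6]{vdD98}. Sets defined by first-order formulas over the ordered field $\R$ are semi-algebraic. A semi-algebraic set admits a semi-algebraic selection over its projection. A semi-algebraic map on an interval is continuous outside a finite set.

By (A) and the first fact, $v_\lambda$ and $h_\lambda$ are semi-algebraic in $\lambda$. So is the set $S$ of triples $(\lambda,x,y)$ such that $\lambda\in(0,\lambda_*]$, the pair $(x,y)$ is optimal in $\Gamma_\lambda$, and \eqref{eq:id} fails. The projection of $S$ on the $\lambda$-axis is thus a finite union of points and intervals. If it contained an open interval, a selection over that interval would have a point of continuity, which contradicts Lemma~\ref{lem:id}. The projection is therefore finite, and we decrease $\lambda_*$ below all its points.
\end{proof}

\section{Proof of Theorem~\ref{th:cp}}\label{sec:cp}

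\begin{proof}
Take $\lambda_*$ as in Lemma~\ref{lem:all} and $R_0:=1/\lambda_*$. We keep the notation of Section~\ref{sec:opt}, and write $\E:=\E^\omega_{\sigma_n,\rho_n}$.

\medskip\noindent
\textbf{Step 1} (The expected limit value).
At stage $m\le M$, the state moves according to $P_{x_{\lambda_m},y_{\lambda_m}}$. By \eqref{eq:id},
\[
\E\big[h_{\lambda_m}(\omega_m)-h_{\lambda_m}(\omega_{m+1})\big]=\lambda_m\,\E\big[(v_{\lambda_m}-h_{\lambda_m})(\omega_{m+1})\big].
\]
By \eqref{eq:lip} and \eqref{eq:lam}, the right-hand side has absolute value at most $2C\lambda_m^{1+\alpha}\le2CR^{-1-\alpha}$. Sum over $m\le M$, and apply Lemma~\ref{lem:tel} with $f=h$ and $c_m=1$:
\begin{equation}\label{eq:mart}
\big|\E[v^*(\omega_{M+1})]-v^*(\omega)\big|\le2CMR^{-1-\alpha}+2CR^{-\alpha}=\frac nR\cdot2CR^{-\alpha}.
\end{equation}

\medskip\noindent
\textbf{Step 2} (The expected payoff).
Proposition~\ref{pr:guar} gives $|\E[Z]-v^*(\omega)|\le\eta$. By \eqref{eq:mart}, replacing $v^*(\omega_{M+1})$ with $v^*(\omega)$ in $Z$ changes its expectation by at most $2CR^{-\alpha}$. Hence
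\[
\Big|\,\E\Big[\frac1n\sum_{m=1}^Mg_m\Big]-\frac Mn\,v^*(\omega)\Big|\le\frac{2a_n}R+4CR^{-\alpha},
\]
which proves \eqref{eq:rate} with $K=4C$. For a fixed $t\in(0,1)$ and $M=\lceil tn\rceil$, we have $M/n\to t$ and $R\sim(1-t)n$, so this bound tends to $0$. Dividing by $t$ gives the constant payoff property.
\end{proof}

\section{Perspectives}\label{sec:persp}

Oliu-Barton \cite{OB20} asks for the constant payoff property when stage $m$ has a general weight $\theta_m\ge0$, with $\sum_m\theta_m=1$. The argument above applies when the weights are nonincreasing. Put $\pi_m:=\sum_{k\ge m}\theta_k$, and let the players use $(x_{\lambda_m},y_{\lambda_m})$ at stage $m$, where now $\lambda_m:=\theta_m/\pi_m$. These strategies are asymptotically optimal as $\theta_1\to0$ \cite{Z18}.

Fix $t\in(0,1)$, let $M$ be the first stage with $\theta_1+\dots+\theta_M\ge t$, and assume that $\ell:=\theta_1/(1-t)\le\lambda_*$. Since $\pi_M>1-t$, we have $\lambda_m\le\ell$ for $m\le M$, and $\sum_{m\le M}\lambda_m\le1/(1-t)$. The sequence $\lambda_m^\alpha=\theta_m^\alpha\pi_m^{-\alpha}$ is a product of two monotone sequences, so its variation over $m\le M$ is at most $2\ell^\alpha$. Lemma~\ref{lem:tel} therefore holds with $|e|\le4C\ell^\alpha$. Apply it to Shapley's equation with $c_m=\pi_m$, and to \eqref{eq:id} with $c_m=1$. With constants depending on the game and on $t$, this gives
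\[
\E\Big[\sum_{m=1}^M\theta_mg_m+\pi_{M+1}v^*(\omega_{M+1})\Big]=v^*(\omega)+O(\theta_1^\alpha)
\qquad\text{and}\qquad
\E[v^*(\omega_{M+1})]=v^*(\omega)+O(\theta_1^\alpha).
\]
As $t\le1-\pi_{M+1}\le t+\theta_1$, we obtain $\E\big[\sum_{m\le M}\theta_mg_m\big]=t\,v^*(\omega)+O(\theta_1^\alpha)$. For geometric weights, this recovers the theorem of \cite{COZ21} for stationary optimal strategies.

Two questions of \cite{RZ25} are not addressed here. The first concerns infinite games, in which \eqref{eq:lip} may fail. The second concerns arbitrary asymptotically optimal profiles, whereas Lemma~\ref{lem:id} requires exact optimality in a discounted game.

\begin{thebibliography}{99}

\bibitem{BK76}
T.~Bewley and E.~Kohlberg.
The asymptotic theory of stochastic games.
\emph{Mathematics of Operations Research}, 1:197--208, 1976.

\bibitem{COZ21}
O.~Catoni, M.~Oliu-Barton and B.~Ziliotto.
Constant payoff in zero-sum stochastic games.
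\emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 57(4):1888--1900, 2021.

\bibitem{vdD98}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.

\bibitem{MN81}
J.-F.~Mertens and A.~Neyman.
Stochastic games.
\emph{International Journal of Game Theory}, 10:53--66, 1981.

\bibitem{M56}
H.~D.~Mills.
Marginal values of matrix games and linear programs.
In \emph{Linear Inequalities and Related Systems}, Annals of Mathematics Studies 38, pages 183--193. Princeton University Press, 1956.

\bibitem{N03}
A.~Neyman.
Stochastic games and nonexpansive maps.
In A.~Neyman and S.~Sorin, editors, \emph{Stochastic Games and Applications}, pages 397--415. Kluwer, 2003.

\bibitem{OB20}
M.~Oliu-Barton.
Constant payoff in absorbing games.
arXiv:2003.02663, 2020.

\bibitem{OBZ18}
M.~Oliu-Barton and B.~Ziliotto.
Constant payoff in zero-sum stochastic games.
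arXiv:1811.04518, version of November 2018.

\bibitem{RZ25}
T.~Ragel and B.~Ziliotto.
Constant payoff property in zero-sum stochastic games with a finite horizon.
\emph{Dynamic Games and Applications}, 2025. arXiv:2409.05683.

\bibitem{SH53}
L.~S.~Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences}, 39:1095--1100, 1953.

\bibitem{SVV10}
S.~Sorin, X.~Venel and G.~Vigeral.
Asymptotic properties of optimal trajectories in dynamic programming.
\emph{Sankhya A}, 72:237--245, 2010.

\bibitem{SV20}
S.~Sorin and G.~Vigeral.
Limit optimal trajectories in zero-sum stochastic games.
\emph{Dynamic Games and Applications}, 10, 2020. arXiv:1812.08414.

\bibitem{Z18}
B.~Ziliotto.
Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games.
\emph{Games and Economic Behavior}, 108, 2018. arXiv:1609.02175.

\end{thebibliography}
\end{document}
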